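# Jacobian Descent Without Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Quinton and Rey proved that Jacobian descent with the UPGrad aggregator converges to the Pareto front of a smooth convex function, provided that the front is compact and the weights generated during the run stay bounded. We study what holds without the condition on the weights. If the sum of the objectives is coercive, the distance to the front always tends to zero, and the best of $T$ iterates is within $O(T^{-1/2})$ of it. This rate is sharp. The limit is moreover Pareto optimal if the front is closed or if there are at most three objectives. For a class that contains all analytic convex objectives and the usual losses of linear models, the iterates themselves converge to a Pareto optimal point, and coercivity is not needed. Lastly, we construct four objectives on which the method converges to a dominated point, so the threshold of three is exact.

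## 1 Introduction

Multi-objective descent methods combine the gradients of several objectives into one update. On convex problems, their usual guarantee is convergence to a *weakly* Pareto optimal point, where one objective may still be far from the best value that the others allow.

Quinton and Rey [10] obtained true Pareto optimality with the aggregator UPGrad, which averages the projections of the gradients onto their dual cone. Their Theorem 1 assumes that the weights expressing the update in terms of the gradients remain bounded. This assumption concerns the run, so it cannot be checked in advance. It also excludes the difficult situations, because the weights can blow up when the cone becomes thin or a gradient vanishes. We replace it with conditions on the problem, and show that some condition is necessary.

**Contributions.** (1) We prove convergence to the Pareto front without bounded weights in three settings, in a theorem that also contains that of [10]. (2) We prove convergence of the iterates for a broad class of objectives. (3) We show that the worst-case distance to the front after $T$ steps is of order $T^{-1/2}$ for every $m\ge3$. (4) We show that UPGrad can converge to a dominated point with four objectives, even under all the hypotheses of [10] other than bounded weights.

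## 2 Conceptual and theoretical foundations

Inequalities between vectors are coordinate-wise, and $u$ *dominates* $v$ if $u\le v$ and $u\ne v$. We write $[m]=\{1,\dots,m\}$. A point $x$ is *Pareto optimal* for $f:\mathbb R^n\to\mathbb R^m$ if no value of $f$ dominates $f(x)$. The image of these points is the *Pareto front* $\mathcal P$.

Throughout, each $f_i$ is convex and $f$ is *$\beta$-smooth*, meaning that its Jacobian is $\beta$-Lipschitz in the Frobenius norm. We set $\Phi=f_1+\dots+f_m$.

### 2.1 Jacobian descent with UPGrad

Let $J$ have rows $g_1,\dots,g_m$, and let $p_i$ be the projection of $g_i$ onto the dual cone $\{u:Ju\ge0\}$. Then
$$\mathcal A(J)=\frac1m\sum_{i\in[m]}p_i=J^\top w,$$
where the *weights* $w$ come from the multipliers of the projections (Lemma 1). Jacobian descent with UPGrad is the iteration
$$x_{t+1}=x_t-\eta d_t,\qquad d_t=\mathcal A(J_t)=J_t^\top w_t,\tag{1}$$
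where $J_t$ is the Jacobian of $f$ at $x_t$.

Our standing assumption is
$$\Phi\text{ is bounded below, and }D=f(\mathbb R^n)+\mathbb R_+^m\text{ is closed.}\tag{H}$$
For $m=1$, it says that $f$ has a minimizer. It holds whenever $\Phi$ is coercive. It also follows from the assumptions of [10], which state that $\mathcal P$ is compact and that $D=\mathcal P+\mathbb R^m_+$.

### 2.2 Cylindrical objectives

A convex function can be flat along a segment and have a different slope along nearby parallel segments. The following property excludes this.

**Definition 1 (Cylindrical).** A differentiable convex function $\phi$ is *cylindrical* if, whenever $\phi$ is affine on a segment $[y-u,y+u]$, the map $x\mapsto u^\top\nabla\phi(x)$ is constant near $y$.

**Proposition 1.** *A differentiable convex function is cylindrical if it is univariate, strictly convex, or real analytic. The property is preserved by finite non-negative combinations and by composition with affine maps.*

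*Proof.* See Appendix A.2.

Thus the squared, logistic, cross-entropy, Huber and squared hinge losses of linear models are all cylindrical.

### 2.3 Convergence to the Pareto front

**Theorem 1.** *Let $f$ be convex, $\beta$-smooth and satisfy (H), and let $0<\eta<2/(\beta\sqrt m)$. Then $f(x_t)$ converges. Its limit belongs to $\mathcal P$ if any one of the following holds.*

*(a) $\mathcal P$ is closed, and each bounded subset of $\mathcal P$ is the image of a bounded set. This includes the case where the Pareto set is compact, and the case where $\mathcal P$ is closed and $\Phi$ is coercive.*

*(b) Every $f_i$ is cylindrical. In this case $x_t$ itself converges to a Pareto optimal point.*

*(c) $m\le2$, or $m=3$ and $(x_t)$ is bounded. The iterates are bounded whenever $\Phi$ is coercive.*

*(d) $(w_t)$ is bounded.*

Case (d) is the theorem of [10], with (H) in place of compactness and with a wider range of step sizes. The other cases assume nothing about the weights.

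*Proof sketch.* If $f(y)\le f(x_t)$, then the update makes progress towards $y$ at a rate that does not depend on the size of the weights. The difficulty is that objectives can increase at second order, so a point that dominates the limit need not dominate any iterate. In cases (a) and (b), we construct a bounded sequence of points that do. For $m=3$, we show that a dominated limit would force a positive quantity tending to zero to shrink only by factors $1-\varepsilon_t$ with $\sum_t\varepsilon_t<\infty$, which is impossible. The full proof is in Appendix A.3.

### 2.4 Convergence rate

Following Benson [3], we measure the improvement that can be obtained without harming any objective:
$$\Delta(x)=\sup\{\Phi(x)-\Phi(y):f(y)\le f(x)\}.$$
This gap vanishes exactly at Pareto optimal points.

**Theorem 2.** *Let $f$ be convex and $\beta$-smooth, let $\eta=1/(\beta\sqrt m)$, and suppose that $\{\Phi\le\Phi(x_1)\}$ has diameter at most $R$.*

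*(i) We have $\operatorname{dist}(f(x_t),\mathcal P)\le\Delta(x_t)$ and $\sum_{t\ge1}\Delta(x_t)^2\le m^3\beta^2R^4$. In particular, $\operatorname{dist}(f(x_t),\mathcal P)\to0$, and*
$$\min_{t\le T}\operatorname{dist}(f(x_t),\mathcal P)\le\frac{m^{3/2}\beta R^2}{\sqrt T}.$$

*(ii) For every $m\ge3$ there is $c_m>0$ with the following property. For all $\beta,R>0$ and $T\ge1$, some $f:\mathbb R^4\to\mathbb R^m$ and $x_1$ satisfy the assumptions above and*
$$\min_{t\le T}\operatorname{dist}(f(x_t),\mathcal P)\ge\frac{c_m\beta R^2}{\sqrt T}.$$

*Proof sketch.* The gap is at most $mR\|d_t\|$, and the updates are square summable. For the lower bound, a very small objective acts as a moving constraint. It steers the iterates along a helix and keeps them away from the front. The full proof is in Appendix A.4.

### 2.5 A counterexample with four objectives

**Theorem 3.** *Let $m\ge4$ and $\beta,\eta>0$. There are convex $\beta$-smooth functions $f,\tilde f:\mathbb R^4\to\mathbb R^m$ and a point $x_1$ for which (1) generates the same iterates for both functions. These iterates converge to a point that is Pareto optimal for neither. Moreover:*

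*(i) $f$ is $C^\infty$, and the sum of its coordinates is strongly convex;*

*(ii) the Pareto front of $\tilde f$ is compact, and every value of $\tilde f$ is equal to or dominated by a point of that front.*

*Proof sketch.* The iterates zigzag tangentially to the level sets of one objective, which therefore increases to its limit. An infinitely flat objective closes the cone just enough to stall a third one. The remaining objective drives the flat one to its minimum. The full proof is in Appendix A.5.

Part (i) shows that Theorem 1(c) fails for $m=4$, that closedness cannot be dropped from (a), and that $C^\infty$ regularity cannot replace (b). Part (ii) shows that the second condition of (a) cannot be dropped either. It also shows that the theorem of [10] becomes false if its assumption on the weights is simply deleted.

## 3 Existing guarantees

For convex objectives, multi-objective steepest descent [6] converges to a weakly Pareto optimal point under standard assumptions [7]. Hu, Ho and Yu [8] give a common analysis of many aggregators, including UPGrad, with an $O(T^{-1/2})$ rate to Pareto stationarity. For convex problems and monotone runs, they also bound the error of some scalarization by $O(1/T)$. Its weights may vanish, so without strict convexity this certifies only weak optimality.

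The closest result remains [10, Theorem 1], and we know of no later work that removes its assumption on the weights. That paper also bounds a weighted average of objective differences by $O(1/T)$, and suggests this as the convergence rate. Theorem 2 shows that this rate does not hold for the distance to the front.

| Result | Conclusion | Bounded weights assumed | Rate to the Pareto front |
|---|---|---|---|
| [7], [8] | weak Pareto optimality | no | none |
| [10] | Pareto optimality | yes | none |
| Theorem 1(a)–(c) | Pareto optimality | no | see Theorem 2 |
| Theorem 2 | distance to $\mathcal P$ tends to $0$ | no | $\Theta(T^{-1/2})$ for $m\ge3$ |

Several of our tools come from earlier work.

- The dual form of the projections, the descent estimate and the weighted convexity inequality are from [10].
- The last step in the proof of Theorem 1(b) is the standard quasi-Fejér argument, as in [7].
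- Definition 1 is modeled on the faithfully convex [11], weakly analytic [2] and separable [12] functions that appear in the stability and duality theory of convex programs.
- That convex problems can have non-closed Pareto fronts is classical [1].
- Fitting a convex function to prescribed nested sets, as our examples do, is in the spirit of Bolte and Pauwels [4].

Apart from the case $m=3$ of (c), the proofs of Theorems 1 and 2(i) use only three properties of $d=\mathcal A(J)$: that $Jd\ge0$, that $\|d\|^2\le\mathbf 1^\top Jd$, and that $d=J^\top w$ with $w\ge\mathbf 1/m$. These results therefore also hold for DualProj, which projects the mean gradient onto the dual cone [9, 10].

## 4 Conclusion

On coercive smooth convex problems, UPGrad always approaches the Pareto front, whatever its weights do. Its limit is Pareto optimal on all such problems exactly when $m\le3$. For larger $m$, a closed front or cylindrical objectives suffice.

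**Limitations and future directions.** We do not settle the case $m=3$ with unbounded iterates, nor the optimal rate for $m=2$. Our rate concerns the best iterate, and for the last iterate we only prove convergence. It also remains open whether another non-conflicting aggregator avoids the failure in Theorem 3 on all problems.

## Appendix A: Proofs

### A.1 Preliminary theoretical results

A convex function $\phi$ with $L$-Lipschitz gradient satisfies [5, Theorem 2.1.5]
$$\tfrac1{2L}\|\nabla\phi(x)-\nabla\phi(y)\|^2\le\phi(x)-\phi(y)-\nabla\phi(y)^\top(x-y)\le\tfrac L2\|x-y\|^2.\tag{2}$$
If $\phi\ge0$, it follows that $\|\nabla\phi\|^2\le2L\phi$. We can take $L=\beta$ for each $f_i$, and $L=\beta\sqrt m$ for $\Phi$.

Under (H), every $z\in D$ satisfies $f(y)\le z$ for some Pareto optimal $y$. Indeed, the set $\{z'\in D:z'\le z\}$ is compact, and any minimizer of $\mathbf 1^\top z'$ on it belongs to $\mathcal P$.

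**Lemma 1.** *Let $J$ have rows $g_j$, and let $d=\mathcal A(J)$.*

*(i) A vector $p$ with $Jp\ge0$ equals $p_i$ if and only if $p=g_i+\sum_j\nu_jg_j$ for some $\nu\ge0$ with $\nu_jg_j^\top p=0$ for all $j$. Consequently, $g_i^\top p_i=\|p_i\|^2$, and $d=J^\top w$ with $w\ge\mathbf 1/m$.*

*(ii) $\|d\|^2\le\frac1m\sum_i\|p_i\|^2\le\mathbf 1^\top Jd$.*

*(iii) If $u=\sum_jc_jg_j$ with $c\ge0$, then $c_i\|p_i\|\le\|u\|$ for every $i$.*

*(iv) If $J$ is the Jacobian at $x$, then $d^\top(x-y)\ge w^\top(f(x)-f(y))$ for every $y$. If $f(y)\le f(x)$, this is at least $\frac1m(\Phi(x)-\Phi(y))$.*

*Proof.* Part (i) states the KKT conditions of the projection, and $w$ is the average of the $m$ coefficient vectors. All the products $g_j^\top p_i$ are non-negative. With Jensen's inequality, this gives (ii). It also gives $u^\top p_i\ge c_i\|p_i\|^2$, hence (iii). Part (iv) follows from $g_j^\top(x-y)\ge f_j(x)-f_j(y)$ and $w\ge\mathbf 1/m$. ∎

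We write $p_{i,t}$ for the projections at step $t$. The next three lemmas are stated under the general assumptions of Theorem 1.

**Lemma 2.** *The sequence $\Phi(x_t)$ is non-increasing, and*
$$\sum_t\|d_t\|^2\le\frac1m\sum_{t,i}\|p_{i,t}\|^2\le\frac{\Phi(x_1)-\inf\Phi}{\eta(1-\eta\beta\sqrt m/2)}.$$
*Moreover, $f(x_t)$ converges to some $z\in D$.*

*Proof.* By (2) and Lemma 1(ii),
$$\Phi(x_{t+1})\le\Phi(x_t)-\eta\big(1-\eta\beta\sqrt m/2\big)\,\mathbf 1^\top J_td_t.$$
Summing over $t$ gives the bound. Since $J_td_t\ge0$, we also have $f_i(x_{t+1})\le f_i(x_t)+\frac\beta2\eta^2\|d_t\|^2$. Each $f_i(x_t)$ therefore has a limit in $[-\infty,\infty)$. These limits are finite because $\Phi$ is bounded below, and $z\in D$ because $D$ is closed. ∎

**Lemma 3.** *If $(y_t)$ is bounded, then $\liminf d_t^\top(x_t-y_t)\le0$. If in addition $f(y_t)\le f(x_t)$ for all large $t$, then $\liminf\,(\Phi(x_t)-\Phi(y_t))=0$.*

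*Proof.* Suppose that the first claim fails. Since $d_t\to0$, we get $d_t^\top x_t\ge c>0$ for all large $t$. Then $\|x_{t+1}\|^2\le\|x_t\|^2-2\eta c+o(1)$, which is impossible. The second claim follows from Lemma 1(iv). ∎

**Lemma 4.** *Let $S=\{x:f(x)\le z\}$, let $y$ lie in its relative interior $\operatorname{ri}S$, and let $I=\{i:f_i(y)=z_i\}$.*

*(i) For $i\in I$, we have $f_i=z_i$ on $S$. In particular, if $I=[m]$, then $z\in\mathcal P$.*

*(ii) If $I\ne\emptyset$, there is a non-zero $\lambda\ge0$ supported on $I$ such that $\lambda^\top(f(x)-z)\ge0$ for all $x$.*

*Proof.* The set $S$ is non-empty, closed and convex. A convex function that attains its maximum over $S$ at a point of $\operatorname{ri}S$ is constant on $S$, which gives (i).

Suppose that some $x$ satisfies $f_i(x)<z_i$ for all $i\in I$. For small $\varepsilon>0$, the point $y+\varepsilon(x-y)$ then lies in $S$ and violates (i). Hence the convex sets $f_I(\mathbb R^n)+\mathbb R_+^I$ and $\{u:u<z_I\}$ are disjoint. A separating hyperplane gives $\lambda$. ∎

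### A.2 Proposition 1

*Proof.* Let $\phi$ be affine on $[y-u,y+u]$. We may assume $u\ne0$, which rules out the strictly convex case. If $\phi$ is univariate, the segment is a neighborhood of $y$, and the claim is immediate.

If $\phi$ is analytic, then $\phi(y+su)=\phi(y)+cs$ for some $c$ and all $s\in\mathbb R$. For any $x$, convexity gives
$$\phi(y)+cs\ge\phi(x)+\nabla\phi(x)^\top(y+su-x)\qquad\text{for all }s.$$
This forces $u^\top\nabla\phi(x)=c$.

If a sum of convex functions is affine on a segment, so is each term. This gives stability under non-negative combinations. Finally, if $\phi(x)=\psi(Ax+b)$, apply the definition to $\psi$ at $Ay+b$ in the direction $Au$. ∎

### A.3 Theorem 1

*Proof.* Let $z=\lim f(x_t)$, which exists by Lemma 2. We treat the cases in increasing order of difficulty.

**Case (d).** Take a Pareto optimal $y$ with $f(y)\le z$. By Lemma 1(iv),
$$d_t^\top(x_t-y)\ge\tfrac1m\mathbf 1^\top(z-f(y))+w_t^\top(f(x_t)-z).$$
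The last term tends to zero, so Lemma 3 gives $z=f(y)$.

**Case (a).** Take Pareto optimal points $y_t$ with $f(y_t)\le f(x_t)$. The values $f(y_t)$ are bounded, because their coordinates are bounded above and their sum is bounded below. By hypothesis, we may thus choose $(y_t)$ bounded. Lemma 3 gives $f(y_t)\to z$ along a subsequence. Since $\mathcal P$ is closed, $z\in\mathcal P$.

**Case (b).** Take $S$, $y$ and $I$ as in Lemma 4. Let $L$ be the linear span of $S-y$, and let $P$ and $P^\perp$ be the orthogonal projections onto $L$ and $L^\perp$.

For $i\in I$, the function $f_i$ is constant near $y$ on $y+L$. Apply Definition 1 to a basis of $L$ consisting of short vectors. This gives $r>0$ such that, on the closed ball of radius $r$ around $y$,
$$P\nabla f_i=0\quad(i\in I),\qquad f_j<z_j\quad(j\notin I).$$
The gradient inequality at $y+P^\perp(x-y)$ then yields
$$f_i\big(y+P^\perp(x-y)\big)\le f_i(x)\qquad\text{whenever }i\in I\text{ and }\|P^\perp(x-y)\|\le r.\tag{3}$$

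We claim that $P^\perp(x_t-y)\to0$. Otherwise, there is $\varepsilon\in(0,r]$ such that $\theta_t=\varepsilon/\|P^\perp(x_t-y)\|\le1$ along a subsequence. Along a further subsequence, $\theta_tP^\perp(x_t-y)$ tends to some $u\in L^\perp$ with $\|u\|=\varepsilon$. For $i\in I$, (3) and convexity give
$$f_i\big(y+\theta_tP^\perp(x_t-y)\big)\le f_i\big(y+\theta_t(x_t-y)\big)\le\max\{z_i,f_i(x_t)\}.$$
Passing to the limit shows that $y+u\in S$. This contradicts $u\notin L$.

Set $y_t=y+P^\perp(x_t-y)$, so that $y_t\to y$. For large $t$, we have $f(y_t)\le f(x_t)$: this follows from (3) on $I$, and from $f_j(y)<z_j$ outside $I$. Lemma 3 gives $\Phi(y)=\mathbf 1^\top z$. Hence $I=[m]$ and $z\in\mathcal P$.

Lemma 1(iv) also gives $d_t^\top P(x_t-y)=d_t^\top(x_t-y_t)\ge0$ for large $t$. Therefore
$$\|P(x_{t+1}-y)\|^2\le\|P(x_t-y)\|^2+\eta^2\|d_t\|^2.$$
It follows that $\|P(x_t-y)\|^2$ converges, and this holds for every $y\in\operatorname{ri}S$. Subtracting two such sequences shows that $x_t^\top(y-y')$ converges for all $y,y'\in\operatorname{ri}S$. These differences span $L$, so $Px_t$ converges. Since $P^\perp x_t\to P^\perp y$, the iterates converge. Their limit has value $z$, so it is Pareto optimal.

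**Case (c).** Take $S$, $y$ and $I$ as in Lemma 4, and suppose that $I\ne[m]$. Call $i\in I$ *exhausted* if $z_i=\min f_i$.

If every index of $I$ is exhausted, then $f(y)\le f(x_t)$ for large $t$. Lemma 3 then gives $f(y)=z$, a contradiction. By Lemma 4(ii), this covers the case $|I|\le1$, and hence the case $m\le2$.

We may therefore assume that $m=3$, that $(x_t)$ is bounded, that $I=\{1,2\}$, and that the index $2$ is not exhausted. In what follows, $t$ is large and is omitted from $g_j$ and $p_i$. The letters $c$ and $C$ denote positive constants independent of $t$. The gradients are bounded, and $p_i\to0$. By Lemma 1(i), we can write
$$p_i=\sum_j\mu_{ij}g_j,\qquad\mu_{ij}\ge0,\qquad\mu_{ii}\ge1,\qquad\mu_{ij}\,g_j^\top p_i=0\quad(j\ne i).$$

Suppose that $k\in I$ is not exhausted. Moving slightly from $y$ towards a point where $f_k<z_k$ gives a point $y'$ with $f_k(y')<z_k$ and $f_3(y')<z_3$. By convexity, both $g_k^\top(x_t-y')$ and $g_3^\top(x_t-y')$ are bounded below by a positive constant. Since $(x_t)$ is bounded,
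$$\|ag_k+bg_3\|\ge c(a+b)\qquad\text{for all }a,b\ge0.\tag{4}$$

We will find a convex function $q$ such that
$$q(x_t)>0,\qquad q(x_t)\to0,\qquad\nabla q(x_t)^\top d_t\le C\,q(x_t)\|p_3\|^2.\tag{5}$$
Convexity then gives $q(x_{t+1})\ge(1-\eta C\|p_{3,t}\|^2)\,q(x_t)$. Since $\sum_t\|p_{3,t}\|^2<\infty$, the sequence $q(x_t)$ cannot tend to zero. This is the desired contradiction.

*Subcase 1: the index $1$ is exhausted.* Let $q=f_1-z_1\ge0$. For $i\in\{2,3\}$, (4) gives
$$\mu_{i1}\|g_1\|\ge c-\|p_i\|\ge c/2.$$
Thus $g_1\ne0$, so $q(x_t)>0$. Also $\mu_{21},\mu_{31}>0$, so $g_1^\top p_2=g_1^\top p_3=0$. By Lemma 1(iii),
$$\|p_1\|\le\|p_3\|/\mu_{31}\le C\|g_1\|\,\|p_3\|.$$
Hence $g_1^\top d_t=\frac13\|p_1\|^2\le C\|g_1\|^2\|p_3\|^2$. Since $\|g_1\|^2\le2\beta q(x_t)$, this proves (5).

*Subcase 2: neither index is exhausted.* Let $q=\lambda^\top(f-z)\ge0$ be given by Lemma 4(ii). Both $\lambda_1$ and $\lambda_2$ are positive, since otherwise one index would be exhausted. Applying (4) with $k=2$ and with $k=1$ gives
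$$\mu_{31}\|g_1\|\ge c\mu_{32}+c/2,\qquad\mu_{32}\|g_2\|\ge c\mu_{31}+c/2.$$
Thus $\mu=\min\{\mu_{31},\mu_{32}\}$ is positive, and $\mu_{31},\mu_{32}\le C\mu$. In particular, $\nabla q(x_t)^\top p_3=0$.

For $i\in\{1,2\}$, all the products $g_j^\top p_i$ are non-negative, and $\|p_i\|\le\|p_3\|/\mu$ by Lemma 1(iii). Therefore
$$\nabla q(x_t)^\top p_i\le\frac C\mu\,p_3^\top p_i\le\frac C{\mu^2}\|p_3\|^2.\tag{6}$$

It remains to bound $\mu$ from below. Let $\bar x_t$ be the projection of $x_t$ onto $S$, and let $u_t=\bar x_t-y$. All cluster points of $(x_t)$ lie in $S$, so $x_t-\bar x_t\to0$ and $(u_t)$ is bounded. By convexity,
$$g_3^\top u_t\ge f_3(x_t)-f_3(y)-o(1)\ge c.$$
For $i\in I$, the function $f_i$ is constant on $S$, so $\nabla f_i(y)^\top u_t=0$. Since $q(y)=0$ and $\nabla q(y)=0$, (2) gives
$$\sum_{i\in I}\lambda_i\|g_i-\nabla f_i(y)\|^2\le2\beta\,q(x_t).$$
Hence $|g_i^\top u_t|\le C\sqrt{q(x_t)}$ for $i\in I$. It follows that
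$$o(1)=p_3^\top u_t\ge c-C\mu\sqrt{q(x_t)}.$$
So $q(x_t)>0$ and $\mu^{-2}\le Cq(x_t)$. Together with (6), this proves (5). ∎

### A.4 Theorem 2

*Proof of (i).* The function $\Phi$ is convex with a non-empty bounded sublevel set. It is therefore coercive, and (H) holds. Taking a Pareto optimal $y$ with $f(y)\le f(x_t)$ gives
$$\operatorname{dist}(f(x_t),\mathcal P)\le\mathbf 1^\top(f(x_t)-f(y))\le\Delta(x_t).$$
The point $x_t$ and every $y$ with $f(y)\le f(x_t)$ lie in $\{\Phi\le\Phi(x_1)\}$. Lemma 1(iv) thus gives $\Delta(x_t)\le mR\|d_t\|$. Finally, Lemma 2 and (2) give
$$\sum_t\|d_t\|^2\le2\beta\sqrt m\,\big(\Phi(x_1)-\min\Phi\big)\le m\beta^2R^2.\qquad∎$$

In the remaining proofs, we identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product, and we take $\eta=m$. Iteration (1) then reads $x_{t+1}=x_t-\sum_ip_{i,t}$. This formula is unchanged when zero objectives are appended, so it suffices to construct three objectives here and four in Appendix A.5.

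*Proof of (ii).* We construct an example with smoothness $\beta_0=m^{-3/2}$, which corresponds to $\eta=m$, and with a diameter bound $R_0$ depending only on $m$. The general case follows by passing to the function $x\mapsto\frac{\beta R^2}{\beta_0R_0^2}f(R_0x/R)$.

**The helix.** Write $x=(v,h,\xi)\in\mathbb C\times\mathbb R^2$. Set $\theta=1/(16\sqrt T)$ and $\lambda=2/(1+\theta^2)\in[1,2]$. For $0\le t\le3T$, define
$$b_t=e^{\mathrm i\theta t},\qquad n_t=(-\theta b_t,-1,0),$$
$$\hat x_t=\lambda\sum_{0\le r<t}(\theta b_r,-\theta^2,0),\qquad y_t=\hat x_t+(b_t,-\theta/2,1).$$
The second coordinate of $\hat x_t$ is $h_t=-\lambda\theta^2t$. Since $|\sum_{r<t}b_r|\le1/\sin(\theta/2)$, all these points lie in the interior of the ball $B$ of radius $10$ centered at the origin.

Let $\Sigma_k=\theta\sum_{j=1}^k(1-\cos j\theta)$. For $s=t+k$ with $k\ge0$, a direct computation gives
$$n_s^\top(\hat x_t-\hat x_s)=-\lambda\theta\Sigma_k,\qquad n_s^\top(y_t-\hat x_s)=-\theta\big(\lambda\Sigma_k+\cos k\theta-\tfrac12\big).$$
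The first quantity is negative for $k\ge1$. We check that the second is negative for all $k\ge0$.

If $\varphi=k\theta\le\pi$, then $\Sigma_k\ge\varphi-\sin\varphi$, because $1-\cos$ is increasing on $[0,\pi]$. On this interval, $\varphi-\sin\varphi+\cos\varphi\ge\pi/2-1>1/2$. If $k\theta>\pi$, then $\Sigma_k\ge\Sigma_{\lfloor\pi/\theta\rfloor}\ge\pi-2\theta>3/2$.

**The objectives.** By these sign conditions, we can choose $\delta>0$ such that
$$A_s(x)=n_s^\top(x-\hat x_s)+\delta$$
is negative at $\hat x_t$ for $t<s$, and at $y_t$ for $t\le s$. Define also
$$E_s(x)=h_s-h-\theta\xi/2.$$
This function is non-positive at $\hat x_t$ and at $y_t$ for $t\le s$. Let
$$F=\max_{0\le s\le3T}\max\{0,\;M^sA_s,\;M^sE_s\}.$$
If $M$ is large enough, then for every $t$ the piece $M^tA_t$ is the unique maximal one at $\hat x_t$, and $F(y_t)<M^t\theta/40$.

Convolve $F$ with a smooth even probability density of sufficiently small support. The result $\tilde F$ is convex, has a Lipschitz gradient, and satisfies
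$$\tilde F\ge F,\qquad\nabla\tilde F=M^tn_t\ \text{ near }\hat x_t,\qquad\tilde F(y_t)<M^t\theta/40.$$
With $\Pi(x)=\frac{\beta_0}4\operatorname{dist}(x,B)^2$, set
$$f_1=h+\theta\xi/8+\Pi,\qquad f_2=h-\theta\xi/8+\Pi,\qquad f_3=\gamma\tilde F.$$
For small $\gamma>0$, the function $f$ is convex and $\beta_0$-smooth.

**The iterates.** Near $\hat x_s$, the gradients are $g_1=(0,1,\theta/8)$, $g_2=(0,1,-\theta/8)$ and $g_3=\gamma M^sn_s$. Lemma 1(i) gives
$$p_j=g_j+\frac{n_s}{1+\theta^2}\quad(j=1,2),\qquad p_3=g_3+\frac{\gamma M^s}2(g_1+g_2)=\gamma M^s(-\theta b_s,0,0).$$
To check feasibility, note that $g_3^\top p_j=g_j^\top p_3=0$ for $j=1,2$, and that
$$g_2^\top p_1=g_1^\top p_2=\frac{\theta^2}{1+\theta^2}-\frac{\theta^2}{64}>0.$$
The step taken from any point near $\hat x_s$ is therefore $\lambda(\theta b_s,-\theta^2,0)+\gamma M^s(\theta b_s,0,0)$.

Start at $\hat x_{2T+1}$, and index the first $T$ iterates by $s=2T+1,\dots,3T$. For small $\gamma$, each $x_s$ stays near $\hat x_s$, and $f_1(x_s)=f_2(x_s)=h_s$. Also, $\Phi$ is negative at the starting point. The initial sublevel set thus lies in $\{h+\Pi\le0\}$, whose diameter $R_0$ is finite and depends only on $m$.

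**The distance.** Let $x=(v,h,\xi)$ satisfy $\|f(x)-f(x_s)\|\le\theta/50$. Considering $f_1+f_2$ and $f_1-f_2$ gives $h\le h_s+\theta/50$ and $|\xi|\le8/50$.

We have $\lambda\theta^2\le\theta/8\le h_0-h_s$, so some $t\le s$ satisfies $\theta/8\le h_t-h_s\le\theta/4$. For this $t$,
$$E_t(x)\ge\frac\theta8-\frac\theta{50}-\frac{4\theta}{50}=\frac\theta{40}.$$
Hence $f_3(x)\ge\gamma M^t\theta/40>f_3(y_t)$. For $j=1,2$, we also have
$$f_j(y_t)\le h_t-\frac{3\theta}8\le h_s-\frac\theta8<f_j(x).$$
So $x$ is not Pareto optimal. This proves that $\operatorname{dist}(f(x_s),\mathcal P)\ge\theta/50=1/(800\sqrt T)$. ∎

### A.5 Theorem 3

*Proof.* Multiplying $f$ by a positive constant and dividing $\eta$ by the same constant leaves the iterates unchanged. It therefore suffices to take $\eta=m$ and to construct examples with an arbitrarily small smoothness constant.

Fix $\kappa\in(0,1/4]$. The parameter $\rho>0$ will be sufficiently small in terms of $\kappa$, and the constants in $O(\cdot)$ depend only on $\kappa$. Write $x=(v,s,\tau)\in\mathbb C\times\mathbb R^2$, and set
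$$f_1=\tfrac\kappa2s^2,\qquad f_2=\tfrac\kappa2|v|^2,\qquad f_3=\tfrac\kappa2\tau^2,$$
$$\sigma_t=(-\rho)^t,\qquad\alpha_t=\rho^{4t},\qquad\delta_t=\rho^{9t},\qquad\gamma_t=\rho^{10t^2}.$$
We first prescribe the fourth gradient along the trajectory, and then construct a function with these gradients.

**Step 1: the trajectory.** Let $x_1=(1,2/\kappa,1)$. We maintain the bounds
$$\tfrac12\le|v_t|\le2,\qquad1\le\kappa s_t\le3,\qquad2^{-t}\le\tau_t\le1.\tag{7}$$
At $x_t$, the first three gradients are $g_1=(0,\kappa s_t,0)$, $g_2=(\kappa v_t,0,0)$ and $g_3=(0,0,\kappa\tau_t)$.

Let $\zeta_t$ be the smaller root of $\zeta(\kappa s_t-\zeta)=\sigma_t^2|v_t|^2+\alpha_t^2$. It is positive and $O(\rho^{2t})$. Define
$$u_t=(-\mathrm i\sigma_tv_t,\zeta_t,\alpha_t),\qquad n_t=\alpha_t(u_t-g_1)-(v_t,0,0),\qquad g_4=\gamma_tn_t.$$
Let $x_{t+1}=x_t-\sum_ip_i$, where the projections are computed from these four rows.

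By construction, $g_1^\top u_t=\|u_t\|^2$, $g_2^\top u_t=g_4^\top u_t=0$ and $g_3^\top u_t>0$. Moreover,
$$u_t=g_1+\frac{g_2}{\kappa\alpha_t}+\frac{g_4}{\gamma_t\alpha_t}.$$
Lemma 1(i) therefore gives $p_1=u_t$, and Lemma 1(iii) gives
$$\|p_2\|+\|p_4\|\le(\kappa+\gamma_t)\alpha_t\|u_t\|\le\alpha_t.$$
The vector $g_3$ already lies in the dual cone, since $n_t^\top g_3=\kappa\tau_t\alpha_t^2>0$. Hence $p_3=g_3$. It follows that
$$v_{t+1}=v_t(1+\varepsilon_t),\qquad\varepsilon_t=\mathrm i\sigma_t+O(\rho^{4t}),\qquad s_{t+1}=s_t+O(\rho^{2t}),$$
$$(1-\kappa)\tau_t-2\alpha_t\le\tau_{t+1}\le(1-\kappa)\tau_t.$$
For small $\rho$, these estimates give (7) by induction. They also show that $x_t\to x_\infty=(v_\infty,s_\infty,0)$, with $s_\infty\ge1/\kappa$. Put $y=(v_\infty,0,0)$.

**Step 2: separation.** We claim that, for every $t$,
$$n_t^\top(x_r-x_t)\ge0\quad\text{for }r\le t,\qquad n_t^\top(x-x_t)\le-\delta_t\quad\text{for }x\in\{x_r:r>t\}\cup\{y\}.\tag{8}$$
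At each of these points $x=(v,s,\tau)$,
$$n_t^\top(x-x_t)=|v_t|^2\big(1-\operatorname{Re}(v/v_t)\big)+O(\rho^{4t}).\tag{9}$$

First let $r<t$. We have $|v_{k+1}|^2=|v_k|^2(1+\rho^{2k}+O(\rho^{4k}))$ for every $k$. The main term of (9) is thus at least $\frac12(|v_t|^2-|v_r|^2)\ge\rho^{2t-2}/16$, which exceeds the error term.

Next let $r=t+1$. All the projections have a non-negative inner product with $n_t$. If $\rho\le\kappa/2$, this gives
$$n_t^\top(x_{t+1}-x_t)\le-n_t^\top g_3\le-\kappa2^{-t}\rho^{8t}\le-\delta_t.$$

Finally let $t+2\le r\le\infty$, and expand $v_r/v_t=\prod_{t\le k<r}(1+\varepsilon_k)$. The linear terms have total real part $O(\rho^{4t})$. The product $\varepsilon_t\varepsilon_{t+1}$ equals $\rho^{2t+1}+O(\rho^{2t+2})$. All the other products sum to $O(\rho^{2t+2})$. Thus
$$\operatorname{Re}(v_r/v_t)=1+\rho^{2t+1}+O(\rho^{2t+2}).$$
So (9) is at most $-\rho^{2t+1}/8\le-\delta_t$. The case $r=\infty$ covers $y$, and (8) is proved.

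**Step 3: the function $f$.** Fix a $C^\infty$ convex function $\chi$ that vanishes exactly on $(-\infty,-1/2]$ and satisfies $\chi'=1$ on $[-1/4,\infty)$. Define
$$a_t=n_t-\frac{\gamma_{t+1}}{\gamma_t}n_{t+1},\qquad H(x)=\sum_{t\ge1}\gamma_t\delta_t\,\chi\!\left(\frac{a_t^\top(x-x_t)}{\delta_t}\right).$$
The $t$-th term is $O(\gamma_t(1+\|x\|))$. For each $k\ge1$, its $k$-th derivative is bounded by $C_k\gamma_t\delta_t^{1-k}$, which is summable in $t$. So $H$ is non-negative, convex and $C^\infty$. Its Hessian is $O(\rho)$, hence has norm at most $\kappa$.

Since $\gamma_{t+1}/\gamma_t=\rho^{20t+10}$, replacing $n_t$ by $a_t$ changes the quantities in (8) by at most $\delta_t/4$. The $t$-th term of $H$ is therefore positive with gradient $\gamma_ta_t$ at $x_r$ for $r\le t$. It vanishes near $x_r$ for $r>t$, and near $y$. Consequently,
$$\nabla H(x_r)=\sum_{t\ge r}\gamma_ta_t=\gamma_rn_r,\qquad H(x_r)>0,\qquad H(y)=0.$$
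Thus $(x_t)$ is the run of (1) on the $2\kappa$-smooth function $f=(f_1,f_2,f_3,H)$, whose sum is strongly convex. We have $f(y)\le f(x_\infty)$ and $f_1(y)<f_1(x_\infty)$. This proves the claims about $f$.

**Step 4: the function $\tilde f$.** Let $\ell(x)=1-\operatorname{Re}(v/v_\infty)$, so that $\ell(x_t)\to0$. With positive coefficients $c_k$, define
$$\psi(a)=\sum_{k\ge1}c_k\,\chi\big(a-\tfrac12-\tfrac1k\big),\qquad Q=\psi\circ\ell.$$
For each $k$, the $k$-th term of $Q$ is non-zero at only finitely many $x_t$. We can therefore choose the $c_k$ summable and so small that $Q(x_t)\le H(x_t)/4$ for all $t$, and $\|\nabla^2Q\|\le\kappa$. The function $\psi$ is smooth and convex. It vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$.

Fix a smooth probability density $\omega$ supported on $[1/2,3/2]$, with mean $1$. For $a,b\ge0$, let
$$N(a,b)=\int\max\{a,\lambda b\}\,\omega(\lambda)\,d\lambda.$$
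This function is convex, non-decreasing in each argument, positively homogeneous, and smooth away from the origin. It lies between $\max\{a,b\}$ and $a+b$. It equals $a$ when $a\ge2b$, and $b$ when $b\ge2a$. The function $\tilde H=N(H,Q)$ is thus convex, and it agrees with $H$ near every $x_t$.

We check that $\tilde H$ is smooth. On $\Omega=\{H+Q>0\}$, homogeneity bounds the first derivatives of $N$ at $(H,Q)$ by $C$, and its second derivatives by $C/(H+Q)$. Here $C$ denotes an absolute constant. Since $\|\nabla H\|^2\le2\kappa H$ and $\|\nabla Q\|^2\le2\kappa Q$, the chain rule gives $\|\nabla^2\tilde H\|\le C\kappa$ on $\Omega$.

Outside $\Omega$, the bounds $0\le\tilde H\le H+Q$ show that $\nabla\tilde H$ exists and vanishes. Being differentiable and convex, $\tilde H$ is $C^1$. The complement of $\Omega$ is convex, so every segment splits into at most three pieces on which $\nabla\tilde H$ is $C\kappa$-Lipschitz. Hence $\nabla\tilde H$ is $C\kappa$-Lipschitz everywhere.

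Now set
$$\tilde f=\big(f_1,\;f_2,\;\tfrac\kappa2\max\{\tau,0\}^2,\;\tilde H\big).$$
This function is convex and $C\kappa$-smooth. It has the same Jacobian as $f$ at every $x_t$, so it generates the same run. We claim that its Pareto front is the compact arc
$$z(a)=\Big(0,\;\tfrac\kappa2(1-a)^2|v_\infty|^2,\;0,\;\psi(a)\Big),\qquad a\in[0,1].$$

No point of this arc dominates another. Given any $x$, let $a$ be the projection of $\ell(x)$ onto $[0,1]$. Then $|v|\ge(1-a)|v_\infty|$ and $\tilde H(x)\ge\psi(a)$, so $\tilde f(x)\ge z(a)$.

It remains to show that each $z(a)$ is attained. For $a=0$, we have $z(0)=\tilde f(y)$. For $a>0$, consider $x=((1-a)v_\infty,0,\tau)$. The $\tau$-coordinate of every $a_t$ is $\alpha_t^2-(\gamma_{t+1}/\gamma_t)\alpha_{t+1}^2>0$. By dominated convergence, $H(x)\to0$ as $\tau\to-\infty$. For $\tau$ sufficiently negative, we thus have $H(x)\le\psi(a)/2$, and so $\tilde f(x)=z(a)$.

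This proves the claim, and with it (ii). The first coordinate of $\tilde f(x_\infty)$ is positive, so $x_\infty$ is not Pareto optimal for $\tilde f$. ∎
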